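# Smooth forward mappings have pseudoinverses of bounded variation: two sharp thresholds for stimulus design by regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Designing a stimulus that produces a desired neural response amounts to inverting a many-to-one forward mapping. PATHFINDER (Goswami and Grover 2022) does this by regression, and its guarantee assumes that the regression family contains a pseudoinverse. In this work, we ask when a forward mapping has any pseudoinverse regular enough for such an assumption to hold. For $n$ stimulus parameters and $2\le m\le n$ responses, we find two sharp thresholds. With $n-m+2$ derivatives, one more than Sard's theorem needs, there is always a pseudoinverse of bounded variation, however degenerate the mapping. This fails for every smaller order of smoothness. With more than $(n-m+2)/2$ derivatives, there is still a pseudoinverse with a polynomial $L^1$ modulus of continuity. With fewer, no modulus can be guaranteed. We also show that the pseudoinverse on the *largest* restricted domain, which PATHFINDER targets, can be arbitrarily irregular even for an infinitely smooth forward mapping.

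## 1 Introduction

In neuromodulation, an experimenter sets the parameters of a stimulus, such as the coefficients of a current waveform, and records a few responses, such as firing rates. Many stimuli usually give the same responses. Stimulus design therefore calls for a *pseudoinverse* of the forward mapping: a rule that picks one stimulus for each attainable response.

Goswami and Grover (2022) observe that a pseudoinverse is an ordinary inverse over a restricted domain. Their method, PATHFINDER, learns this domain and a regression function together. Their Theorem 1 treats Lipschitz forward mappings, and assumes that the regression family contains the pseudoinverse on the largest restricted domain. A family that can be searched with limited data must consist of functions with some regularity. This raises a question that precedes any algorithm: **does a regular forward mapping have a regular pseudoinverse?**

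There are three difficulties. First, a pseudoinverse may be forced to jump, as the complex square root is. Second, its derivative can blow up near critical points, and these can fill a set of positive volume. Third, the set of stimuli producing a response can gain and lose components infinitely often as the response moves. Each loss may force a jump.

In this work, we show that the jumps and the steep parts can always be arranged to have finite total size, provided the forward mapping has $n-m+2$ derivatives. No rank or genericity condition is needed. To our knowledge, this is new even for $C^\infty$ mappings. The pseudoinverse comes from a randomized rule, which we call WALLFINDER. It moves to a lower-dimensional face of a grid whenever it can, and otherwise chooses a subcube in random order.

Sec. 2 states the problem and Sec. 3 reviews earlier work. Sec. 4 describes the rule. Sec. 5 gives the theorems, including the matching counterexamples, and Sec. 6 discusses their meaning and limitations. All proofs are in the supplementary sections.

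## 2 Problem Statement and Notation

The allowed stimuli form the cube $\Theta=[0,1]^n$. The forward mapping is $g:\mathbb R^n\to\mathbb R^m$, and $\mathcal R=g(\Theta)$ is the set of attainable responses. The *fibre* of $r$ is $\{\theta\in\Theta:g(\theta)=r\}$. Unless stated otherwise, $n\ge m\ge2$, and we put
$$s_*=n-m+2 .$$

For $g\in C^s$, let $\|g\|_s$ be the largest of the supremum operator norms of the derivatives of orders $1,\dots,\lfloor s\rfloor$. If $s$ is not an integer, we also include the Hölder seminorm of order $s-\lfloor s\rfloor$ of the top derivative. Constants $C,c>0$ depend only on $n,m,s$.

A *pseudoinverse* is a measurable $f:\mathcal R\to\Theta$ with $g(f(r))=r$ for all $r\in\mathcal R$. We extend it by zero to $\mathbb R^m$ and set
$$\omega_f(\tau)=\sup_{|v|\le\tau}\int_{\mathbb R^m}|f(r+v)-f(r)|\,dr .$$
Its total variation $\mathrm{TV}(f)$ is the mass of its distributional derivative. It has *bounded variation* (BV) if $\mathrm{TV}(f)<\infty$, or equivalently if $\omega_f(\tau)=O(\tau)$.

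*Problem Statement*: Determine the orders $s$ for which every $g\in C^s$ has a BV pseudoinverse, and those for which some modulus $\omega_f$ can be guaranteed.

The other dimensions are easy. If $n<m$, a Lipschitz $g$ has a null range. If $m=1$ and $g$ is continuous, walk along the segment from a minimizer of $g$ to a maximizer, and stop on first reaching $r$. This pseudoinverse is monotone along the segment, and hence BV.

## 3 Background and existing approaches

**Invertible mappings:** Okuno and Imaizumi (2021) study regression when the forward mapping is invertible. Csörnyei, Hencl and Malý (2010) prove that a $W^{1,n-1}$ homeomorphism has a locally BV inverse. No preimage has to be chosen in these settings.

**Selections with algebraic structure:** A polynomial mapping has a semialgebraic pseudoinverse, which is BV. Rainer (2010) constructs BV sections of quotient maps in invariant theory, and Canevari and Orlandi (2019) lift BV maps through coverings. The closest result we know is that of Parusiński and Rainer (2017): the roots of a monic polynomial with sufficiently smooth coefficients can be selected in BV. In all these cases the map being inverted is algebraic or a covering. The fibres of a general smooth mapping have no such structure.

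**Counting components:** Bounds on the average number of components of a level set go back to Kronrod (1950) and Vitushkin (1955). Yomdin (1985) obtained such bounds by polynomial approximation, and Buhovsky et al. (2022) developed a multiscale version of his method. Our Lemmas 1 and 2 follow this tradition, and we prove the form we need. Such bounds control the perimeter of $\mathcal R$, but do not say how to choose a point in each fibre.

**Singular mappings:** Kaufman (1979) constructed a $C^1$ map of rank at most one from a cube onto a square. By the chain rule it has no BV pseudoinverse. Our counterexamples borrow his idea of factoring through a tree. The order $s_*/2$ is also the one above which the points of rank at most $m-2$ have a null image (Federer 1969, 3.4.3).

**Random orders:** The first element of a shrinking set of $M$ objects, listed in random order, changes only $O(\log M)$ times on average. This idea is familiar from online algorithms (Borodin, Linial and Saks 1992), and choosing by a shared random order is the basis of min-hashing (Broder 1997).

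## 4 WALLFINDER

Assume $\|g\|_{s_*}\le1$. Fix an integer $b=b(n)$ such that
$$\Lambda:=3+2n\log b\le\sqrt b/2,$$
and put $h_j=b^{-j}$.

A *box* of level $j$ and dimension $k$ is a subset of $\Theta$ in which $k$ free coordinates range over intervals $[ih_j,(i+1)h_j]$, $i\in\mathbb Z$, and the other coordinates are fixed at multiples of $h_{j+1}$. We write $c_Q$ for the centre of a box $Q$. Its *children* are the $b^k$ boxes of level $j+1$ that subdivide it. Its *descendants* are $Q$, its children, their children, and so on. Its *walls* are the boxes of level $j$ and dimension $k-1$ obtained by fixing one free coordinate at a multiple of $h_{j+1}$. The walls cover the boundaries of all the children.

The rule makes two independent random choices. It replaces $g$ by $Ug$, with $U$ uniform in $SO(m)$, and undoes this rotation at the end. It also orders the children of every box uniformly at random, independently across boxes.

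For an $m$-dimensional box $Q$ of side $h$, let $\xi_1,\dots,\xi_m$ be the columns of the adjugate of the $m\times m$ matrix $D(Ug|_Q)(c_Q)$. Since $m$ thin slabs cannot cover a sphere, there are $c_0=c_0(m)\in(0,1)$ and a unit vector $v_Q$, taken from a fixed finite net, with $|v_Q\cdot\xi_i|\ge c_0|\xi_i|$ for all $i$. Call $Q$ *simple* if
$$|\xi_i|\ge Lh\quad\text{for all }i,\qquad L=4\sqrt m/c_0 .$$

Given an attainable response, start at $Q=\Theta$ and repeat:

1. If $\dim Q>m$ and the fibre meets a wall of $Q$, move to the first such wall in a fixed order.
2. If $\dim Q>m$ and the fibre meets no wall, move to the first child that it meets in the random order.
3. If $\dim Q=m$ and $Q$ is not simple, move to the first child that it meets in a fixed order.
4. If $\dim Q=m$ and $Q$ is simple, output the point of the fibre in $Q$ that minimizes $v_Q\cdot\theta$.

The minimizer is unique by (5) below. If the process never stops, output the intersection of the visited boxes. The fibre is compact, so the output always lies in it.

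Why should this have bounded variation? Move the response along a line, and suppose the fibre meets no wall of $Q$. Then no piece of the fibre can cross from one child to another. Apart from events that we can count, the available children form the union of a shrinking family and a growing family. The random order makes the choice change only about $\log b$ times, while the next level is $b$ times smaller. The costs of successive levels should therefore be summable.

## 5 Results

### 5.1 Theoretical Results

**Theorem 1.** *Every $g\in C^{s_*}$ has a Borel pseudoinverse $f$ with*
$$\mathrm{TV}(f)\le C\,\|g\|_{s_*}^{\,m-1}.$$

*Proof.* See Supp. Secs. 1 and 2. ∎

Some regularity survives down to half as many derivatives.

**Theorem 2.** *Let $s>s_*/2$. There is $\gamma=\gamma(n,m,s)>0$ such that every $g$ with $\|g\|_s\le1$ has a Borel pseudoinverse with $\omega_f(\tau)\le C\tau^\gamma$.*

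*Proof.* See Supp. Sec. 3. ∎

Neither threshold can be lowered, even when the range is a cube.

**Theorem 3.** *(a) There is a mapping $g$ with $\mathcal R=[0,1]^m$, lying in $C^s$ for every $s<s_*$, that has no pseudoinverse of bounded variation on $(0,1)^m$.*

*(b) Let $\omega(\tau)>0$ tend to $0$ as $\tau\to0$. There is a mapping $g$ with $\mathcal R=[0,1]^m$, lying in $C^s$ for every $s<s_*/2$, all of whose pseudoinverses satisfy*
$$\limsup_{\tau\to0}\ \omega_f(\tau)/\omega(\tau)=\infty.\tag{1}$$

*Proof.* See Supp. Sec. 4. ∎

These results decide when one regression family can serve a whole smoothness class. Call $\mathcal F\subset L^1(\mathbb R^m;\mathbb R^n)$ *$s$-sufficient* if it contains a pseudoinverse of every $g$ with $\|g\|_s\le1$ and $g(0)=0$.

**Corollary.** *An $s$-sufficient family with finite $L^1$ covering numbers exists if $s>s_*/2$, and does not exist if $s<s_*/2$. An $s$-sufficient family of BV functions exists if and only if $s\ge s_*$.*

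*Proof.* By the Kolmogorov–Riesz theorem, a bounded family supported in a fixed ball has finite covering numbers exactly when $\sup_{\mathcal F}\omega_f(\tau)\to0$. Apply Theorems 1–3, translating and rescaling the responses in the counterexamples. ∎

In particular, no family with finite covering numbers suffices for Lipschitz mappings when $n>m\ge2$.

Finally, let $n=m$ and let the stimuli be uniformly distributed. As in Goswami and Grover (2022), $g^{-1}_{\max}$ denotes a pseudoinverse whose restricted domain has the largest probability.

**Theorem 4.** *Let $n=m\ge1$, and let $\omega$ be as in Theorem 3(b). There are mappings $g$, arbitrarily close in $C^\infty$ to $(\cos2\pi\theta_1,\theta_2,\dots,\theta_n)$, for which every choice of $f=g^{-1}_{\max}$ satisfies (1).*

*Proof.* See Supp. Sec. 5. ∎

### 5.2 Toy Examples

Two examples show why BV is the natural conclusion in Theorem 1.

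**Jumps are necessary:** Identify $\mathbb R^2$ with $\mathbb C$ and take $g(\theta)=(\theta-c_\Theta)^2$. A pseudoinverse in $W^{1,1}$ near $0$ would give a continuous square root on almost every small circle about $0$, which is impossible.

**Jumps are not the only singularity:** Let $g_1$ be smooth and increasing, with $g_1'$ vanishing exactly on a Cantor set of positive length. The only pseudoinverse of $(g_1(\theta_1),\theta_2)$ is continuous but not absolutely continuous on horizontal lines. Its derivative therefore has a Cantor part, unlike the selections of Parusiński and Rainer.

## 6 Discussion and Limitations

**Choice of restricted domain:** Theorem 1 supports the idea behind PATHFINDER. For a smooth forward mapping, some restricted domain carries a BV inverse. By the Poincaré inequality, its averages over $O(\epsilon^{-m})$ cells approximate it within $O(\epsilon)$ in $L^1$, an exponent that does not involve $n$. Theorem 4 shows that maximizing the probability of the domain can destroy this property.

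**One response versus two:** For one response, continuity of $g$ suffices for a BV pseudoinverse. For two responses, as in selective stimulation of two neuron types, the guarantee needs as many derivatives as there are stimulus parameters.

**Limitations of our study:** WALLFINDER uses $g$ itself, so it establishes what a regression family can represent and is not an estimator. The constants grow with $n$. The negative results concern exact pseudoinverses measured in stimulus space, and do not rule out a small error in response space. We do not settle the case $s=s_*/2$, or the best exponent $\gamma$ between the two thresholds.

## Supp. Sec. 1: Components of level sets

We use three standard facts about semialgebraic sets of *bounded complexity*, meaning sets defined by boundedly many polynomials of bounded degree. See Bochnak, Coste and Roy (1998), and Yomdin and Comte (2004, Chs. 4–5 and Cor. 7.4). Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$.

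- **(F1)** Such a set $\Sigma$ has boundedly many components. Its boundary and its polynomial images have bounded complexity, and its boundary has dimension less than that of the ambient space. A polynomial map of bounded degree maps some subset of $\Sigma$ of bounded complexity bijectively onto the image of $\Sigma$.
- **(F2)** If $\dim\Sigma\le i$ and $\Sigma$ lies in a ball of radius $h$, then its $i$-dimensional measure is at most $Ch^i$, and $C(1+h/\epsilon)^i$ balls of radius $\epsilon$ cover it.
- **(F3)** Let $\Pi:\mathbb R^n\to\mathbb R^m$ be polynomial of bounded degree. Consider the points of a ball of radius $h$ at which $\sigma_i(D\Pi)\le\lambda_i$ for all $i$. Their image is covered by $C\sum_{i=0}^m\lambda_1\cdots\lambda_i(h/\epsilon)^i$ balls of radius $\epsilon$.

In this section and the next, $s=s_*$ and $p=m-1$, so that $p+s-1=n$. Let $\psi:\mathbb R^n\to\mathbb R^p$ satisfy $\|\psi\|_s\le1$. For $z\in\mathbb R^p$, put $Z=\psi^{-1}(z)$, and let $\kappa(S)$ be the number of components of $Z\cap S$. Integrals are over $z$.

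Cubes are closed and axis-parallel, with side at most $1$, and may have any dimension. Boundaries, dilates and derivatives are taken within the affine hull of the cube. By Sard's theorem, almost every $z$ is a regular value on any given hull. Let $\tilde\kappa(Q)$ count the components of $Z\cap\operatorname{aff}Q$ that meet $Q$.

Suppose $Q$ has side $h$ and dimension at least $p$. Let $J$ be the Euclidean norm of the vector of $p\times p$ minors of $D\psi$, so that $J=\sigma_1\cdots\sigma_p\le\sigma_p$. The Taylor polynomial $\Pi$ of degree $s-1$ satisfies $|\psi-\Pi|\le C_0h^s$ and $|D\psi-D\Pi|\le C_0h^{s-1}$ on $3Q$. Define $B_Q(A)$ as the closed $C_0h^s$-neighbourhood of
$$\psi\big(\{\theta\in3Q:\ J(\theta)\le Ah^{s-1}\}\big).$$

**Lemma 1.** *(a) $|B_Q(A)|\le C(1+A)h^n$. (b) There are constants $A_0,K_0$ such that $\tilde\kappa(Q)\le K_0$ whenever $z\notin B_Q(A_0)$.*

*Proof.* (a) Let $\Sigma\subset3Q$ be the set where the corresponding Jacobian of $\Pi$ is at most $(A+C)h^{s-1}$. Then $B_Q(A)$ lies within $2C_0h^s$ of $\Pi(\Sigma)$. By (F1), $\Pi(\Sigma)$ is the image of a subset of dimension at most $p$. The area formula and (F2) give $|\Pi(\Sigma)|\le C(1+A)h^{s-1}h^p$. The boundary of $\Pi(\Sigma)$ has dimension at most $p-1$ and diameter at most $Ch$. By (F2), its $2C_0h^s$-neighbourhood has measure at most $Ch^{p-1}h^s$.

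(b) Take $A_0=5C_0$, and put $\psi_u=\psi+u(\Pi-\psi)$ for $0\le u\le1$. If $\theta\in3Q$ and $\psi_u(\theta)=z$, then $J(\theta)>A_0h^{s-1}$, so $\sigma_p(D\psi_u)\ge4C_0h^{s-1}$. Consider the flow
$$\dot\theta=-(D\psi_u)^{+}(\Pi-\psi),$$
where $+$ denotes the Moore–Penrose inverse. It preserves the equation $\psi_u(\theta)=z$, and on that set its speed is at most $h/4$. Forward, it carries $Z\cap Q$ into $\{\Pi=z\}\cap2Q$. Backward, it carries all of $\{\Pi=z\}\cap2Q$ continuously into $Z\cap3Q$. Hence $Z\cap Q$ is covered by boundedly many connected subsets of $Z\cap3Q$, by (F1). ∎

**Lemma 2.** *There is a constant $K$ such that every cube $P$ of side $h$ satisfies*
$$\int(\kappa(P)-K)_+\le Ch^n .$$
*In particular, $\int\kappa(P)\le K|\psi(P)|+Ch^n\le C$.*

*Proof.* Take $z$ regular on the hulls of all faces of $P$. Given a component of $Z\cap P$, let $F$ be a face of least dimension that it meets, possibly $P$ itself. The component avoids $\partial F$, so it contains a whole component of $Z\cap\operatorname{aff}F$. Thus $\kappa(P)\le\sum_F\tilde\kappa(F)$. Faces of dimension less than $p$ have null image. It therefore suffices to prove $\int(\tilde\kappa(P)-K_0)_+\le Ch^n$ when $\dim P\ge p$.

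Call a dyadic subcube $Q$ of $P$ *regular* if $B_Q(A_0)=\emptyset$. Dyadic subcubes of regular cubes are regular. Fix a constant $A_1\ge A_0$, chosen below. Starting from $P$, subdivide $Q$ dyadically whenever it is not regular and $z\in B_Q(A_1)$.

Since $J>0$ on $Z\cap P$, the final cubes cover $Z\cap P$. Each has $\tilde\kappa\le K_0$. If a family $\mathcal C$ contains the parents of all final cubes meeting $Z$, then
$$\tilde\kappa(P)\le K_0+2^nK_0\sum_{Q\in\mathcal C}\mathbf 1_{B_Q(A_1)}(z).$$
By Lemma 1(a), it remains to find such a family, independent of $z$, with $\sum_{\mathcal C}h_Q^n\le Ch^n$. Here $h_Q$ is the side of $Q$. If $\dim P<n$, take all dyadic subcubes.

Let $\dim P=n$. We claim that, for suitable constants $A_1$ and $d$, every $Q$ with $\max_QJ>A_1h_Q^{s-1}$ contains a regular cube $d$ generations down. On $3Q$, the vector of minors is within $Ch_Q^{s-1}$ of a polynomial $\Xi$ of degree at most $s-2$. Put $M=\max_Q|\Xi|\ge(A_1-C)h_Q^{s-1}$. Equivalence of norms on polynomials gives $|D\Xi|\le CM/h_Q$ on $3Q$. So, for a constant $d$, a cube $Q^*$ lying $d$ generations down and containing a maximizer has $|\Xi|\ge M/2$ on $3Q^*$. For large $A_1$ it is regular, which proves the claim.

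A final cube meeting $Z$ is regular or satisfies the hypothesis of the claim. We may therefore let $\mathcal C$ consist of the non-regular cubes that contain a regular cube $d+1$ generations down. Each of these contains a *maximal* regular cube at most $d+1$ generations down. Maximal regular cubes have disjoint interiors, so $\sum_{\mathcal C}h_Q^n\le(d+1)2^{n(d+1)}h^n$. ∎

Let $\kappa^\rho(H)$ count the components of $Z\cap H$ that avoid $\partial H$ and have diameter at most $\rho$. Put $\eta=1/(n(s-1))$.

**Lemma 3.** *If $H$ is a cube of dimension $k$ with $m\le k\le n-1$, then $\int\kappa^\rho(H)\le C\rho^\eta$.*

*Proof.* By Lemma 2 we may assume $\rho\le1$. For regular $z$, a counted component is a closed $C^2$ manifold of positive dimension. Let $\theta$ be its farthest point from one of its points. Writing the manifold as a graph over its tangent space, we find a curve $\alpha$ in it with $\alpha(0)=\theta$, $|\alpha'(0)|=1$ and $\alpha''(0)$ normal. Maximality gives $|\alpha''(0)|\ge1/\rho$. Differentiating $\psi\circ\alpha=z$ twice gives $|D\psi\,\alpha''(0)|\le1$. Hence $J(\theta)\le\rho$, and
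$$z\in\Delta:=\psi(H\cap\{J\le\rho\}).$$

Put $\delta=\rho^{1/(s-1)}$ and cover $H$ by $C\delta^{-k}$ cubes of side $\delta$. Lemma 1(a) gives $|\Delta|\le C\delta^{n-k}\le C\delta$. Next divide $H$ into at most $C\epsilon^{-k}$ cubes of side at most $\epsilon=\delta^{1/n}=\rho^\eta$. By Lemma 2,
$$\int_\Delta\kappa(H)\le C\epsilon^{-k}\big(|\Delta|+\epsilon^n\big)\le C\epsilon .\qquad∎$$

## Supp. Sec. 2: Proof of Theorem 1

Rescaling the responses reduces the theorem to $\|g\|_s\le1$. We write $g$ for the rotated mapping, and $f$ for the output of WALLFINDER.

Fix one response coordinate. Write $g=(\psi,\phi)$, with $\phi$ that coordinate, and consider the line of responses $(z,t)$, $t\in\mathbb R$. The fibre of $(z,t)$ meets a compact set $S$ exactly when $t$ belongs to
$$\phi[S]:=\phi(Z\cap S),$$
which is a union of at most $\kappa(S)$ compact intervals. We discard a null set of $z$, so that $\kappa$ is finite on each of the countably many cubes used below, and $Z$ meets the $p$-dimensional ones in finite sets.

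Let $\mathbb E'$ denote expectation over the random orders. Let $\langle\cdot\rangle$ denote expectation over all the randomness, integrated over $z$. The images of boxes are compact and the number of components is a Borel function of a compact set, so $f$ and the counts below are measurable.

For a box $P$, let $f_P$ be the output of the rule started at $P$. Put $u_P(t)=f_P(z,t)-c_P$ on $\phi[P]$, and $u_P=0$ elsewhere. Let $V(P)$ be the pointwise variation of $u_P$. If $T\subset\mathbb R$ has $\nu(T)$ components, then
$$\operatorname{Var}(\mathbf 1_Tu)\le\mathbf 1_{T\ne\emptyset}\operatorname{Var}(u)+2\nu(T)\sup|u| .\tag{2}$$
The *stage from $P$* is the part of the run before the dimension drops. A wall is an *exit* of $P$ if this stage ends by moving to it for some $t$.

**Lemma 4.** *Let $P$ be a box of level $j$ and dimension $k\ge m$. There are quantities $\mu_l(P)\ge0$, $l\ge j$, depending only on $z$, $U$ and the orders of $k$-dimensional boxes, with the following properties.*

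*(a) $P$ has at most $\mu_l(P)$ exits of level $l$, and*
$$V(P)\le C\sum_{l\ge j}h_l\,\mu_l(P)+\sum_{\text{exits }W}V(W).$$

*(b) $h_l\,\mathbb E'\mu_l(P)\le Ch_j(1+\zeta)$, where $\zeta=\zeta_{P,l}(U,z)\ge0$ satisfies $\int\zeta\le Ch_j^n$.*

*(c) $h_l\langle\mu_l(P)\rangle\le Ch_l^{\eta/2}$.*

*Proof.* For $l\ge j$, let $\mathcal H_l$ be the family of slices of $P$ obtained by fixing one free coordinate at a multiple of $h_l$. Let $G_l$ be their union. There are at most $Cb^{l-j}$ slices, so Lemma 2 gives
$$Y_l:=\kappa(P)+\sum_{H\in\mathcal H_l}\kappa(H)\le Cb^{l-j}(1+\zeta_l),\qquad\int\zeta_l\le Ch_j^n .\tag{3}$$

**Case $k>m$.** For a descendant $Q$ of $P$, let $T_Q$ be the set of $t$ for which the stage visits $Q$. Let $T_{Q,W}$ be the set for which it moves from $Q$ to the wall $W$. Summing over descendants of level $l$, define
$$\nu_l=\sum_Q\nu(T_Q),\qquad\mu_l(P)=\nu_l+\sum_{Q,W}\nu(T_{Q,W}).$$
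With $\hat Q$ the parent of $Q$, we have pointwise
$$u_P=\sum_{Q\ne P}(c_Q-c_{\hat Q})\mathbf 1_{T_Q}+\sum_{Q,W}(c_W-c_Q+u_W)\mathbf 1_{T_{Q,W}} .$$
Together with (2), this proves (a).

Fix $Q$ of level $l$ and a component $I$ of $T_Q$. We use two observations.

- An interval that meets $I$ without being contained in it cuts out an initial or a final segment of $I$.
- Let $S$ be a union of slices. A component of $Z\cap S\cap Q$ whose $\phi$-image lies in $I$ is a whole component of $Z\cap S$. This is trivial for $Q=P$. For $Q\ne P$, the fibres with $t\in T_Q$ miss the walls of $\hat Q$, so the component avoids $\partial Q$.

*Moves to walls.* For a wall $W=Q\cap H$, the set $\phi[W]\cap I$ consists of an initial segment, a final segment, and images of components as in the second observation. Each such component is counted for only one pair $(Q,I)$ of level $l$. The chosen wall changes only at the endpoints of these intervals. Hence
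$$\sum_{Q,W}\nu(T_{Q,W})\le C(\nu_l+X_l),$$
where
$$X_j=\sum_{H\in\mathcal H_{j+1}}\kappa(H),\qquad X_l=\sum_{H\in\mathcal H_{l+1}}\kappa^{\sqrt n\,h_l}(H)\quad(l>j).$$

*Moves to children.* These occur on $I\setminus\phi[G_{l+1}\cap Q]$. By the two observations, these sets consist of at most $\nu_l+\kappa(G_{l+1})$ intervals $I'$, in total over all $(Q,I)$ of level $l$.

Let $Q'$ be a child of $Q$. A component of $Z\cap Q'$ whose image lies in $I'$ avoids $\partial Q'$, so it is a component of $Z\cap P$. Cut the intervals $I'$ at the ends of all such images, so that each image is a union of pieces. This gives at most $\nu_l+\kappa(G_{l+1})+2\kappa(P)$ pieces. They do not depend on the orders at level $l$.

On each piece, every $\phi[Q']$ is the union of an initial and a final segment. The set of children meeting the fibre is therefore $A^-(t)\cup A^+(t)$, with $A^-$ shrinking and $A^+$ growing. Its first element is determined by the first elements of $A^-(t)$ and $A^+(t)$.

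When elements are added to a set one at a time, the $i$th becomes first with probability $1/i$. So each of the two first elements changes at most $1+\log b^n$ times in expectation. Each piece thus splits into at most $\Lambda$ intervals of constant choice in expectation, and
$$\mathbb E'\nu_{l+1}\le\Lambda\big(\mathbb E'\nu_l+\kappa(G_{l+1})+2\kappa(P)\big).$$
Since $\nu_j\le\kappa(P)$, we obtain
$$\mathbb E'\mu_l(P)\le CX_l+C\sum_{i=j}^l\Lambda^{l-i}\big(\kappa(G_i)+\kappa(P)\big).\tag{4}$$

Now $X_l\le Y_{l+1}$, $\kappa(G_i)+\kappa(P)\le Y_i$ and $\Lambda\le b/2$. So (3) and (4) give (b).

For (c), Lemmas 2 and 3 give $\int X_l\le Cb^{l(1-\eta)}$. To bound $\kappa(G_i)$, put $i'=\max(j,\lceil i/2\rceil)$. At most $\kappa(G_{i'})$ components of $Z\cap G_i$ meet $G_{i'}$. Every other component lies in the interior of a descendant of level $i'$, and contains a component of $Z\cap H$ for some $H\in\mathcal H_i$. Lemmas 2 and 3 therefore give
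$$\int\kappa(G_i)\le Cb^{i'-j}+Cb^ih_{i'}^{\eta}\le Cb^{i(1-\eta/2)}.$$
Insert this into (4) and use $\Lambda\le\sqrt b/2$ to obtain (c).

**Case $k=m$.** There are no exits. Let $\mu_l(P)$ be the sum of $\kappa(Q)$ over the descendants of level $l$ that equal $P$ or have a non-simple parent.

First let $Q$ be simple, of side $h$. The column $\xi_i$ belonging to the coordinate $\phi$ spans the kernel of $D\psi(c_Q)$, and $|\xi_i|=J(c_Q)$. So $\sigma_p(D\psi(c_Q))\ge Lh$. For $\theta,\theta'\in Z\cap Q$, Taylor's formula gives
$$|D\psi(c_Q)(\theta-\theta')|\le\sqrt m\,h\,|\theta-\theta'| .$$
The part of $\theta-\theta'$ orthogonal to $\xi_i$ thus has length at most $(c_0/4)|\theta-\theta'|$. It follows that
$$|v_Q\cdot(\theta-\theta')|\ge\tfrac12c_0|\theta-\theta'| .\tag{5}$$

In particular, $v_Q\cdot\theta$ maps each component of $Z\cap Q$ homeomorphically onto an interval. Define $w=v_Q\cdot u_Q$ on $\phi[Q]$, and $w=\sqrt m\,h$ elsewhere. For $a<\sqrt m\,h$, the set
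$$\{w\le a\}=\phi\big[Q\cap\{v_Q\cdot(\theta-c_Q)\le a\}\big]$$
is a union of at most $\kappa(Q)$ intervals. Integrating over $a$ gives $\operatorname{Var}(w)\le Ch\,\kappa(Q)$. By (5), $V(Q)\le Ch\,\kappa(Q)$.

If $Q$ is not simple, then (2) gives, with sums over its children,
$$V(Q)\le Ch\sum_{Q'}\kappa(Q')+\sum_{Q'}V(Q').$$
Iterate these bounds for the rule that stops at a fixed level and outputs the centre of the current box. Then let that level tend to infinity. Variation is lower semicontinuous under pointwise convergence, so (a) follows.

For $Q$ of level $l$, a component of $Z\cap Q$ either is a component of $Z\cap P$ or contains a point of the finite set $Z\cap G_l$. Hence $\mu_l(P)\le2^mY_l$, and (3) gives (b).

For (c), let $Q$ be a descendant of side $h$, and let $M$ be its adjugate matrix before the rotation. Then $\xi_i=MU^{\mathsf T}e_i$, and $U^{\mathsf T}e_i$ is uniform on the sphere. Projecting on a top singular vector of $M$ gives
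$$\|M\|\;\mathbb P(Q\text{ is not simple})\le Ch .$$
On $Q$ we have $J\le\|M\|+Ch$. By Lemmas 1(a) and 2, each child $Q'$ satisfies $\int\kappa(Q')\le Ch^p(\|M\|+h)$ for every $U$. Therefore
$$\big\langle\mathbf 1_{Q\text{ not simple}}\;\kappa(Q')\big\rangle\le Ch^{p+1}=Ch^m .$$
There are at most $h^{-m}$ descendants of side $h$, and also $\int\kappa(P)\le C$. So $\langle\mu_l(P)\rangle\le C$, which gives (c). ∎

**Summing over dimensions.** A *chain* is a sequence $\Theta=P_n,P_{n-1},\dots,P_k$ in which each box is a wall of a descendant of the previous one. It is *active* if each box is an exit of the previous one. Its level is that of $P_k$.

There are at most $Ch_j^{-n}$ boxes of level $j$, and each lies in boundedly many boxes of any given level. So there are at most $C(j+1)^nh_j^{-n}$ chains of level $j$.

Let $\mathcal A_j^k$ be the set of active chains of level $j$ that end in dimension $k$. Put
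$$D_l^k=h_l\Big\langle\sum_{j\le l}\ \sum_{\mathcal A_j^k}\mu_l(P_k)\Big\rangle .$$
Lemma 4(a) gives
$$\langle V(\Theta)\rangle\le C\sum_{k=m}^n\sum_{l\ge0}D_l^k,\qquad h_j\langle\#\mathcal A_j^k\rangle\le D_j^{k+1}\quad(k<n).$$

We show by downward induction on $k$ that $D_l^k$ decays exponentially in $l$. For $k=n$, this is Lemma 4(c).

Let $k<n$. Given $U$ and $z$, the activity of a chain depends only on orders in dimensions above $k$. It is therefore independent of $\mu_l(P_k)$. By parts (b) and (c) of Lemma 4, the chains of level $j$ contribute to $D_l^k$ at most
$$C\min\Big\{D_j^{k+1}+(j+1)^nh_j,\ \ (j+1)^nh_j^{-n}h_l^{\eta/2}\Big\}.$$
Use the second bound for $j\le\eta l/(4n)$, and the first for larger $j$. Both sums decay exponentially in $l$, which completes the induction.

The variation of $f$ along the line is at most $V(\Theta)+C\kappa(\Theta)$, and we have shown that this has expected integral at most $C$. The rule does not depend on which coordinate was called $\phi$. So for some outcome of the random choices, the integrated variations in all $m$ coordinate directions sum to at most $C$. This sum bounds $\mathrm{TV}(f)$, and undoing the rotation preserves total variation. ∎

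## Supp. Sec. 3: Proof of Theorem 2

We first show that, for some $\gamma_0>0$, every $n$-dimensional dyadic cube $Q\subset\Theta$ satisfies
$$|g(Q)\,\triangle\,(g(Q)+v)|\le C|v|^{\gamma_0}.\tag{6}$$

Let $G$ be $g$ precomposed with $x\mapsto(\sin^2(\pi x_i/2))_{i\le n}$ and the natural affine map from $\Theta$ onto $Q$. Then $\|G\|_s\le C$ and $G(\mathbb R^n)=G(\Theta)=g(Q)$. Note that $s>1$. Fix $h\in(0,1)$ and put $\lambda=h^{s-1}$.

*Points where $\sigma_{m-1}(DG)\le\lambda$.* Cover $\Theta$ by $Ch^{-n}$ balls of radius $h$. On each, apply (F3) to the Taylor polynomial of degree $\lceil s\rceil-1$, with $\epsilon=h^s$, $\lambda_{m-1}=\lambda_m=C\lambda$, and the other $\lambda_i$ equal to $C$. In each ball, the image of these points under $G$ is covered by $C\lambda^{2-m}$ balls of radius $Ch^s$. The total measure of the image is at most $Ch^{2s-s_*}$.

*Points $x$ where $\sigma_{m-1}(DG)>\lambda$.* Use coordinates given by the singular value decomposition of $DG(x)$, and set
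$$\Phi=(G_1,\dots,G_{m-1},x_m,\dots,x_n).$$
The least singular value of $D\Phi(x)$ is at least $\lambda$. On the ball about $x$ of radius $\rho=c\lambda^{1/\min(1,s-1)}$, $D\Phi$ stays within $\lambda/2$ of $D\Phi(x)$. So $\Phi$ has a $(2/\lambda)$-Lipschitz local inverse on a cube $D'\times D''\subset\mathbb R^{m-1}\times\mathbb R^{n-m+1}$ of side $c\lambda\rho$ centred at $\Phi(x)$.

The set $O_x=\Phi^{-1}(D'\times D'')$ contains a ball of radius $c'\lambda\rho$ about $x$. Since $D''$ is connected, $G(O_x)$ is the region over $D'$ between the graphs of the minimum and the maximum of $G_m\circ\Phi^{-1}$ over $D''$. Both graphs are $(C/\lambda)$-Lipschitz, so $G(O_x)$ has perimeter at most $C/\lambda$. At most $C(\lambda\rho)^{-n}$ of the sets $O_x$ cover all such points of $\Theta$.

Thus $g(Q)$ contains a set of perimeter at most $Ch^{-C}$ whose complement in $g(Q)$ has measure at most $Ch^{2s-s_*}$. The left side of (6) is at most $C(h^{2s-s_*}+|v|h^{-C})$. Taking $h$ to be a small power of $|v|$ proves (6).

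Now define $f(r)$ by starting at $\Theta$ and repeatedly passing to the first dyadic child whose image contains $r$. If $r$ and $r+v$ lie in the same sets $g(Q)$ of generation $j$, then $|f(r)-f(r+v)|\le\sqrt n\,2^{-j}$. Since $|\mathcal R|\le C$,
$$\omega_f(\tau)\le C\big(2^{-j}+2^{jn}\tau^{\gamma_0}\big).$$
Optimizing over $j$ gives $\gamma=\gamma_0/(n+1)$. ∎

## Supp. Sec. 4: Proof of Theorem 3

Put $k=s_*$ and $a=2^k$, and let $w\in\{2,4\}$. Subdivide $[0,1]^2$ into $a^2$ equal squares, subdivide some of these in the same way, and continue. Call the undivided squares *leaves*, and colour each black or white. Assume that:

- each subdivided square has at most $w^k$ subdivided children;
- the set $E$ of points lying in infinitely many subdivided squares is null.

**Lemma 5.** *There is $G:\mathbb R^k\to[0,1]^2$, lying in $C^s$ whenever $w^s<a$ and equal to $(\frac12,\frac12)$ outside $(0,1)^k$, whose image is the union of the black leaves, $E$, and a null set.*

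*Proof.* We assign to each subdivided square $S$ of generation $j$ a cube $Q_S\subset\mathbb R^k$ of side $w^{-j}/(j+1)$, starting with $[0,1]^k$. Divide $Q_S$ into $w^k$ equal cells. Centre the cubes of the subdivided children of $S$ in distinct cells. This leaves a margin
$$\delta_j=\frac{w^{-j-1}}{2(j+1)(j+2)} .$$

For each subdivided child $S'$, take a smooth cutoff with values in $[0,1]$ that equals $1$ on $Q_{S'}$ and is supported in the inner half of its margin. Multiply it by $c_{S'}-c_S$.

The outer half of a margin has room for $a^2$ disjoint cubes of side $c\delta_j$. For each black leaf $S'$ that is a child of $S$, take a smooth map supported in one of these cubes, with image $(S'\cup[c_S,c_{S'}])-c_S$. Such a map is obtained by rescaling the variable in
$$\chi_1(x)(c_{S'}-c_S)+\tfrac12a^{-j-1}\chi_2(x)(\sin Mx_1,\sin Mx_2).$$
Here $\chi_1,\chi_2$ are fixed cutoffs, $\chi_1=1$ on the support of $\chi_2$, $\chi_2=1$ on a small cube, and $M$ is a large constant.

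Let $G$ be $(\frac12,\frac12)$ plus the sum of all these terms. The terms of generation $j$ have disjoint supports, and their derivatives of order $i$ are $O(a^{-j}\delta_j^{-i})$. By interpolation, their sum has $C^s$ norm $O(a^{-j}\delta_j^{-s})$. This is summable in $j$ when $w^s<a$.

On $Q_S$, the constant and the earlier generations add up to $c_S$. So a point lying in only finitely many cubes $Q_S$ is mapped into a black leaf or into one of countably many segments. Every black leaf is covered. The remaining points are mapped onto $E$. ∎

Apply the lemma once to each colour. Place a rescaled copy of the black map on $[0,\frac13]^k$ and a copy of the white map on $[\frac23,1]^k$, and use the constant $(\frac12,\frac12)$ elsewhere. Append the other $n-k=m-2$ coordinates unchanged.

The resulting $g$ maps $\Theta$ onto $[0,1]^m$. For every pseudoinverse, the first coordinate is at most $\frac13$ almost everywhere over the black leaves, and at least $\frac23$ almost everywhere over the white leaves.

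**(a)** Take $w=2$, so that $g\in C^s$ for all $s<k$. Subdivide exactly the squares touching the bottom edge. Each has $a=w^k$ such children. The leaves of generation $j$ fill the strip $[0,1]\times[a^{-j},a^{1-j}]$. Colour the strips alternately. Every pseudoinverse then has infinite essential variation on almost every line through the cube in the second coordinate direction, so it is not BV.

**(b)** Take $w=4$, so that $g\in C^s$ for all $s<k/2$. Now $w^k=a^2$, and all children may be subdivided. Subdivide every square $[0,a^{-i}]^2$. For $i\ge1$, choose $j_i>i$ with $\omega(a^{-j_i})\le a^{-2i}/i$. Subdivide $S_i=[a^{-i},2a^{-i}]^2$ completely down to generation $j_i$, and colour it as a checkerboard. Colour the other leaves arbitrarily.

A horizontal shift by $a^{-j_i}$ changes the colour on at least half of $S_i$. Hence $\omega_f(a^{-j_i})\ge a^{-2i}/6$, which gives (1). ∎

## Supp. Sec. 5: Proof of Theorem 4

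It suffices to treat $n=1$, since the other coordinates are carried along unchanged. The two inverse branches of $\cos2\pi\theta$ are $f_1(r)=\arccos(r)/2\pi$ and $f_2=1-f_1$. They satisfy $f_2'=|f_1'|\ge1/2\pi$.

For $i\ge1$, let $I_i=[2^{-i-1},2^{-i}]$. Choose $\tau_i$ such that $|I_i|/2\tau_i$ is a positive integer and $\omega(\tau_i)\le|I_i|/i$. Fill $I_i$ with adjacent smooth bumps of width $2\tau_i$, each having positive derivative on its open first half and negative derivative on its open second half. Choose the heights so small that the sum $u$ of all the bumps converges in $C^\infty$, is as small as desired, and satisfies $|u'|<1/2\pi$.

Let $g$ be the inverse of $f_2+u$ on $[\frac34,\frac56]$, and $\cos2\pi\theta$ elsewhere. It is smooth, and its inverse branches are $f_1$ and $f_2+u$.

The length of a restricted domain is the integral over $r$ of the absolute slope of the chosen branch. A largest domain must therefore use the second branch almost everywhere on $\{u'>0\}$, and the first almost everywhere on $\{u'<0\}$. The two branches differ by at least $\frac12$ on $[0,\frac12]$. Hence $\omega_f(\tau_i)\ge|I_i|/4$, which gives (1). ∎
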